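# Proximal Points from the Convexity of Balls

Claude

*Autonomous unpublished manuscript*

We give short proofs of two theorems of Penot on the existence of proximal points of a lower semicontinuous function on a Banach space. The first assumes growth conditions and a Fréchet subgradient of the regularized function whose maximizing sequences in the unit ball have convergent subsequences. Our proof of it uses no derivative of the kernel. The second allows a contingent subgradient with the same property, provided it has a prescribed norm and attains it at a point of Fréchet smoothness. Both proofs rest on one application of the triangle inequality. We also correct the uniqueness clause of the second theorem.

In infinite dimensions, the infimum defining the regularization of a nonconvex function need not be attained. Weak compactness is of little help, since the function need not be weakly lower semicontinuous. A subgradient of the regularized function can supply the missing compactness.

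Let $X$ be a real Banach space and let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous (l.s.c.) and not identically $\infty$. Let $h:\mathbb R_+\to\mathbb R_+$ be nondecreasing and l.s.c., with $h(0)=0$ and $h(t)\to\infty$ as $t\to\infty$. For $r>0$, the regularized function and the set of *proximal points* of $w\in X$ are

$$f_r(w):=\inf_{x\in X}\big(f(x)+r^{-1}h(\|w-x\|)\big),$$

$$P_r^f(w):=\{x\in X: f(x)+r^{-1}h(\|w-x\|)=f_r(w)\}.$$

When $f$ is the indicator function of a closed set $C$, $r=1$ and $h(t)=t$, these are the distance function $d_C$ and the set of nearest points.

For $h$ of class $C^1$, Penot [10] gave two sufficient conditions for $P_r^f(w)$ to be nonempty. The main one [10, Theorem 3.5] concerns Fréchet subgradients of $f_r$, and its companion [10, Theorem 3.1] concerns contingent subgradients. They appear, with their hypotheses, as Theorems 3.1 and 3.2 below. They extend results on distance functions due to Fitzpatrick [4] and to Borwein and Giles [3].

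In each case one must show that the subgradient $w^*$ asymptotically attains its norm along a minimizing sequence. For Fréchet subgradients, the method of [3, 10] is to move $w$ towards an approximate minimizer, which bounds the values of $w^*$ from below. A separate estimate bounds $\|w^*\|$ from above, and the two bounds are then matched. For general kernels [10, Lemmas 1.4–1.6], both estimates differentiate $h$, and the minimizing sequence is chosen with norms tending to the least possible limit. The contingent case in [10] also calls on Lebourg's mean value theorem, Clarke's chain rule and Šmulyan's theorem.

We move $w$ towards an *arbitrary* point of the ball which is centered at an approximate minimizer and passes through $w$. On this ball $f_r$ is at most the approximate minimum, so $w^*$ is almost normal to the ball at $w$. That is already the required conclusion (Proposition 2.1). The norm of $w^*$ is never computed, $h$ is not differentiated, and any bounded minimizing sequence will do. The derivative of $h$ is used only for the assertions whose hypotheses mention it, and these follow from the same inequality. No theorem of nonsmooth analysis or of Banach space geometry is invoked.

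Several ingredients are not new. For distance functions the conclusion of Proposition 2.1 is known [1, 3]; see also [2, Proposition 1.3]. The passage from it to existence (Lemma 1.2) is the one used in [10]. When a proximal point is already at hand, normality to the ball is contained in [10, Proposition 2.2]. Nam and Cuong [8, Lemma 5.3] transfer subgradients to the kernel near approximate minimizers by means of Ekeland's principle. The first step of Proposition 2.3, which turns an extremal directional derivative into asymptotic equality in the triangle inequality, follows an idea from the study of distance functions [5, 9]. Later work on attainment for envelopes and infimal convolutions includes [6, 7]. We have not compared our arguments with the full texts of those two papers, and we claim no priority for the slight gains in generality obtained here.

## 1. PRELIMINARIES

We fix $w$ and $r$ and write

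$$g:=r^{-1}h,\qquad F(y):=f(w-y)+g(\|y\|),\qquad m:=\inf F=f_r(w).$$

A sequence $(y_n)$ is *minimizing* if $F(y_n)\to m$. When $m$ is finite, $y$ minimizes $F$ exactly when $w-y\in P_r^f(w)$. Since $F$ is l.s.c., this holds for every limit point $y$ of a minimizing sequence.

The growth conditions of [10] are as follows.

(G) There are $a>0$ and $b\in\mathbb R$ such that $f(x)\ge b-ah(\|x\|)$ for all $x\in X$.

(H) For all $c\in(0,1)$ and $d\ge0$ there is $\mu\ge0$ such that $h(t)\ge ch(t+d)-\mu$ for all $t\ge0$.

They serve only for the next lemma, which is [10, Lemma 1.3].

**LEMMA 1.1.** *Suppose* (G) *and* (H) *hold and $r<a^{-1}$. Then $m$ is finite and every minimizing sequence is bounded.*

*Proof.* Take $c\in(ar,1)$ and $d=\|w\|$ in (H). Then $h(\|w-y\|)\le c^{-1}(h(\|y\|)+\mu)$, so

$$F(y)\ge b-ac^{-1}\mu+(r^{-1}-ac^{-1})\,h(\|y\|).$$

The right side is bounded below and tends to $\infty$ with $\|y\|$, and $F\not\equiv\infty$. ∎

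Suppose $m$ is finite. The *Fréchet subdifferential* $\partial^-f_r(w)$ consists of the $w^*\in X^*$ such that

$$f_r(w+v)\ge m+\langle w^*,v\rangle-o(\|v\|)\qquad\text{as } v\to0.$$

The *contingent subdifferential* $\partial f_r(w)$ consists of the $w^*\in X^*$ such that

$$\langle w^*,v\rangle\le\liminf_{(t,u)\to(0_+,v)}t^{-1}\big(f_r(w+tu)-m\big)\qquad\text{for all } v\in X.$$

We shall use the latter inequality only with $u=v$.

A sequence $(u_n)$ in the closed unit ball is *maximizing* for $w^*$ if $\langle w^*,u_n\rangle\to\|w^*\|$. Following [10], we write $w^*\in GWP$ if every such sequence has a convergent subsequence, and $w^*\in WP$ if every such sequence converges. The space $X$ is *M-reflexive* if $X^*=GWP\cup\{0\}$.

Let us say that a bounded sequence $(y_n)$ is *aligned* with $w^*$ if

$$\|w^*\|\,\|y_n\|-\langle w^*,y_n\rangle\to0.$$

**LEMMA 1.2.** *A bounded sequence aligned with some $w^*\in GWP$ has a convergent subsequence.*

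*Proof.* We may suppose $\|y_n\|\to\sigma$. If $\sigma=0$, then $y_n\to0$. Otherwise $(y_n/\|y_n\|)$ is maximizing for $w^*$. It has a subsequence converging to some $u$, and along it $y_n\to\sigma u$. ∎

## 2. ALIGNMENT OF MINIMIZING SEQUENCES

Throughout this section $m$ is finite. For $y,p\in X$ and $t\in[0,1]$ we have

$$f_r\big(w+t(p-y)\big)\le f(w-y)+g\big((1-t)\|y\|+t\|p\|\big).\tag{1}$$

Indeed, take $x=w-y$ in the infimum defining the left side. Its distance to $w+t(p-y)$ is $\|(1-t)y+tp\|\le(1-t)\|y\|+t\|p\|$, and $g$ is nondecreasing.

**PROPOSITION 2.1.** *If $w^*\in\partial^-f_r(w)$, then every bounded minimizing sequence is aligned with $w^*$.*

*Proof.* Let $(y_n)$ be minimizing, with $\|y_n\|\le M$, and let $\varepsilon>0$. For all small $t\in(0,1)$,

$$f_r(w+tv)\ge m+t\langle w^*,v\rangle-\varepsilon t\qquad\text{whenever }\|v\|\le2M.\tag{2}$$

Fix such a $t$. If $\|p\|\le\|y_n\|$, then (1) gives $f_r(w+t(p-y_n))\le F(y_n)$. Hence, by (2),

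$$\langle w^*,p-y_n\rangle\le\varepsilon+t^{-1}\big(F(y_n)-m\big).$$

Taking the supremum over these $p$, we get

$$0\le\|w^*\|\,\|y_n\|-\langle w^*,y_n\rangle\le\varepsilon+t^{-1}\big(F(y_n)-m\big).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

With the two preceding lemmas, this proves existence for Fréchet subgradients in $GWP$. The zero subgradient and the contingent case require two other choices of $p$ in (1).

**LEMMA 2.2.** *Suppose $h$ is differentiable on $(0,\infty)$, and let $(y_n)$ be minimizing with $\|y_n\|\to\sigma\in(0,\infty)$.*

(a) *If $0\in\partial^-f_r(w)$, then $g'(\sigma)=0$.*

(b) *If $w^*\in\partial f_r(w)$, then for all $v\in X$*

$$\langle w^*,v\rangle\le g'(\sigma)\big(\liminf_n\|y_n+v\|-\sigma\big).$$

*Proof.* We have $f(w-y_n)\to m-g(\sigma)$. So if $\|p_n\|\to\tau<\infty$ and $t\in(0,1)$, inequality (1) yields

$$\limsup_n f_r\big(w+t(p_n-y_n)\big)-m\le g\big(\sigma+t(\tau-\sigma)\big)-g(\sigma).\tag{3}$$

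(a) Take $p_n=0$. Given $\varepsilon>0$, (2) and (3) give $-\varepsilon t\le g(\sigma-t\sigma)-g(\sigma)$ for all small $t$. Thus $0\le\sigma g'(\sigma)\le\varepsilon$.

(b) Take $p_n=y_n+v$, along a subsequence on which $\|p_n\|$ tends to its lower limit $\tau$. The left side of (3) is then $f_r(w+tv)-m$. Divide by $t$ and let $t\to0_+$. ∎

**PROPOSITION 2.3.** *Let $h$, $(y_n)$ and $\sigma$ be as in Lemma* 2.2. *Let $w^*\in\partial f_r(w)$ satisfy $\|w^*\|=g'(\sigma)$. Suppose the norm is Fréchet differentiable at a unit vector $z$ with $\langle w^*,z\rangle=\|w^*\|$. Then $(y_n)$ is aligned with $w^*$.*

*Proof.* We may suppose $w^*\ne0$. For $R>0$, Lemma 2.2(b) with $v=Rz$ gives

$$R+\sigma\le\liminf_n\|Rz+y_n\|.$$

The functional $z^*:=w^*/\|w^*\|$ is a subgradient of the norm at $z$, so it is the derivative there. Since $(y_n)$ is bounded, for each $\varepsilon>0$ there is $R$ so large that

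$$\|Rz+y_n\|=R\,\|z+R^{-1}y_n\|\le R+\langle z^*,y_n\rangle+\varepsilon\qquad\text{for all } n.$$

Therefore $\liminf_n\langle z^*,y_n\rangle\ge\sigma$. As $\langle z^*,y_n\rangle\le\|y_n\|\to\sigma$, the sequence is aligned with $w^*$. ∎

## 3. THE EXISTENCE THEOREMS

The first theorem contains [10, Theorem 3.5].

**THEOREM 3.1.** *Suppose* (G) *and* (H) *hold and $r\in(0,a^{-1})$. Let $w^*\in\partial^-f_r(w)$, and assume one of the following:*

(a) *$w^*\in GWP$;*

(b) *$w^*=0$, and $h$ has a positive derivative on $(0,\infty)$.*

*Then every minimizing sequence has a convergent subsequence, and $P_r^f(w)$ is nonempty. In particular, if $X$ is M-reflexive and $h'>0$ on $(0,\infty)$, then $P_r^f(w)\neq\varnothing$ whenever $\partial^-f_r(w)\neq\varnothing$.*

*Proof.* A minimizing sequence $(y_n)$ is bounded by Lemma 1.1. In case (a) it has a convergent subsequence by Proposition 2.1 and Lemma 1.2. In case (b), Lemma 2.2(a) shows that no subsequence of $(\|y_n\|)$ has a positive limit, so $y_n\to0$. In both cases a limit point $y$ gives $w-y\in P_r^f(w)$. ∎

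For the second theorem we need the *radius of essential minimization* of [10],

$$\rho:=\inf\big\{\liminf_n\|y_n\|:(y_n)\text{ is minimizing}\big\}.$$

A minimizing sequence is *essential* if $\|y_n\|\to\rho$. When $m$ and $\rho$ are finite, one obtains such a sequence by choosing $y_n$ with $F(y_n)<m+1/n$ and $\|y_n\|<\rho+1/n$. If $\rho=0$, then $h'(\rho)$ denotes the right derivative.

**THEOREM 3.2.** *Suppose $m$ and $\rho$ are finite, and $h$ is differentiable on $(0,\infty)$ and at $\rho$. Let $w^*\in\partial f_r(w)\cap GWP$ satisfy $\|w^*\|=r^{-1}h'(\rho)$. Suppose the norm is Fréchet differentiable at a unit vector $z$ with $\langle w^*,z\rangle=\|w^*\|$.*

(a) *Every essential minimizing sequence has a limit point $y$. The point $w-y$ belongs to $P_r^f(w)$ and lies at distance $\rho$ from $w$.*

(b) *Suppose $w^*\in WP$, as is the case when $X$ is strictly convex and $w^*\ne0$. Then every essential minimizing sequence converges to $\rho z$, and $w-\rho z$ is the only point of $P_r^f(w)$ at distance $\rho$ from $w$.*

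(c) *If $w^*\in WP$ and $h'(\sigma)\ne h'(\rho)$ for all $\sigma>\rho$, then $P_r^f(w)=\{w-\rho z\}$.*

*Proof.* Let $(y_n)$ be an essential minimizing sequence.

(a) If $\rho=0$, then $y_n\to0$. Otherwise apply Proposition 2.3 and Lemma 1.2.

(b) If $X$ is strictly convex and $w^*\ne0$, then $z$ is the only possible limit point of a maximizing sequence, so $w^*\in GWP$ implies $w^*\in WP$.

Now let $w^*\in WP$. If $\rho>0$, the sequence $(y_n/\|y_n\|)$ is maximizing by Proposition 2.3. It remains maximizing when interlaced with the constant sequence $z$, so it converges to $z$. Thus $y_n\to\rho z$, which also holds if $\rho=0$. Applying this to constant sequences gives the last assertion.

(c) Let $y$ minimize $F$, so that $\sigma:=\|y\|\ge\rho$. Suppose $\sigma>\rho$. Lemma 2.2(b), applied to the constant sequence $y$, gives

$$\langle w^*,v\rangle\le g'(\sigma)(\|y+v\|-\|y\|)\qquad\text{for all } v\in X.$$

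The triangle inequality yields $\|w^*\|\le g'(\sigma)$, and $v=-y$ yields the reverse inequality. Hence $h'(\sigma)=h'(\rho)$, a contradiction. So $\sigma=\rho$, and (b) applies. ∎

This is [10, Theorem 3.1], except for its last sentence. That sentence asserts convergence to the unique element of $P_r^f(w)$, without the condition on $h'$ in (c) and without the proviso $w^*\ne0$ in (b). As written it is false, and neither condition can be omitted.

**EXAMPLES.** Take $X=\mathbb R$, $r=1$ and $w=0$.

(a) Let $h(t)=t$, and let $f(x)=x$ on $[-2,-1]$ and $f=\infty$ elsewhere. Then $f_1(v)=v$ for $v\ge-1$. The hypotheses of Theorem 3.2(b) hold with $w^*=z=\rho=1$, but $P_1^f(0)=[-2,-1]$.

(b) Let $h$ be of class $C^1$ and constant on $[\frac12,\frac32]$, and let $f$ be the indicator function of $\{-1,1\}$. Then $\rho=1$ and $f_1$ is constant near $0$. The space is strictly convex and $w^*=0$ satisfies the hypotheses of Theorem 3.2(a), but the essential minimizing sequence $((-1)^n)$ diverges.

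Specializing to indicator functions, we recover the results on best approximation in [10, Corollaries 3.4 and 3.6].

**COROLLARY 3.3.** *Let $C\subset X$ be nonempty and closed, and let $w\in X\setminus C$. Then $w$ has a nearest point in $C$ in each of the following cases:*

(a) *$\partial^-d_C(w)$ meets $GWP\cup\{0\}$;*

(b) *some $w^*\in\partial d_C(w)\cap GWP$ has norm one and attains its norm at a unit vector where the norm of $X$ is Fréchet differentiable.*

*Proof.* Let $f$ be the indicator function of $C$, and take $r=1$ and $h(t)=t$. Then (H) holds, (G) holds with $a=\frac12$ and $b=0$, and $\rho=d_C(w)$. Apply Theorem 3.1 in case (a) and Theorem 3.2 in case (b). ∎
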